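# A short proof of limit point stationarity for MPCC approaches to a class of MINLPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herty and Steffensen studied a penalty method for the complementarity reformulation of nonlinear programs with binary variables. They showed that a limit point of stationary points of the penalty problems is stationary if it is feasible and satisfies the reduced MPEC-CPLD. We give a short, self-contained proof. It passes to the limit only in the equations of the continuous variables, where the penalty does not occur. The structural assumptions on the penalty function and the divergence of the penalty parameters thereby become unnecessary. The same reduction yields their convergence theorem for the relaxation method, including the limits of the multipliers under the MPEC-LICQ.

**Keywords.** binary variables, complementarity constraints, penalty and relaxation methods, constant positive linear dependence

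**AMS Subject Classification.** 90C30, 90C11, 90C33

## 1 Introduction

The subject of this note is the mixed-integer nonlinear program

$$
(MINLP)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0,\quad h(x)=0,\quad x_1\in\{0,1\}^p
$$

in the variables $x=(x_0,x_1)\in\mathbb R^n\times\mathbb R^p$. The objective $f$ and the vector-valued functions $g,h$ are continuously differentiable. With $\mathbf 1=(1,\dots,1)^T$, an equivalent mathematical program with complementarity constraints (MPCC) is

$$
\min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0,\quad h(x)=0,\quad 0\le x_1\perp \mathbf 1-x_1\ge 0. \tag{1}
$$

Continuous reformulations of this kind are used in process engineering [10] and in primal heuristics [8]. One way to treat (1) is to move the complementarity condition into the objective:

$$
P(\rho)\qquad \min\ f(x)+\rho\,\Psi(x_1,\mathbf 1-x_1)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le x_1\le \mathbf 1 .
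$$

A typical choice is $\Psi(a,b)=a^Tb$. Another way is to relax the complementarity condition. For general MPCCs, these approaches were analysed by Hu and Ralph [4] and by Scholtes [9], respectively.

Our main concern is Theorem 3.1 of Herty and Steffensen [3]. It states that a limit point of stationary points of $P(\rho^k)$ is stationary for (1), provided it is feasible and satisfies a constant positive linear dependence (CPLD) condition. It assumes that $\rho^k\to+\infty$ and that $\Psi$ satisfies seven conditions on its values and derivatives. The proof in [3] has five steps:

1. Derivatives of the penalty are absorbed into the multipliers of the bounds.
2. The multipliers are reduced by a lemma that rests on linear programming.
3. A subsequence with constant supports is selected.
4. The reduced multipliers are shown to be bounded.
5. Complementarity in the limit is derived from the asymptotics of quotients of derivatives of $\Psi$.

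Steps 2–4 are the usual way to exploit CPLD-type conditions; see, for instance, the proof of [11, Theorem 3.1]. The CPLD is due to Qi and Wei [6], who showed that under this condition limits of approximate KKT points are KKT points. Later work treats methods for MPCCs through sequential optimality conditions [2, 7]. There one first verifies an approximate stationarity condition for the iterates, and a separate result on constraint qualifications then gives exact stationarity.

We prove the theorem directly, without auxiliary results. The point is to discard the $x_1$-rows of the KKT system before taking the limit. They can be restored afterwards by an explicit formula. This removes steps 1 and 5, together with the seven conditions on $\Psi$ and the condition on $\rho^k$. In place of steps 2–4 we use one convergent sequence of unit vectors and one elimination step at a single iterate.

The individual devices are known. The elimination step is the one behind Carathéodory's theorem (cf. [1, Lemma 1]), and its combination with normalized multipliers belongs to the line of work begun in [6]. CPLD-type conditions on partial gradients occur in parametric optimization [5]. That stationarity for (1) amounts to the KKT conditions with the binary variables fixed is implicit in [3, Remark 2.1]. Our contribution is the shorter argument obtained by using this structure from the start.

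Section 2 contains the proof. Section 3 applies the same reduction to the convergence theorem for the relaxation method, [3, Theorem 2.3].

We write $\nabla_0$ and $\nabla_1$ for the gradients with respect to $x_0$ and $x_1$, and $e_{1j}$ for the coordinate vector of $x_{1j}$. The set of indices of the nonzero entries of a vector $y$ is $\operatorname{supp}(y)$.

## 2 The penalty approach to MINLPs

A stationary point of $P(\rho)$ means a KKT point. All we ask of $\Psi$ is that the penalty term be differentiable at the points in question, so that this notion is defined.

### 2.1 Stationarity and the constraint qualification

Let $\bar x$ be feasible for (1). We list the functions $g_i$ with $g_i(\bar x)=0$ and all the functions $h_i$ as a single family $(c_i)_{i\in I}$. Let $\Lambda\subseteq\mathbb R^I$ be the closed cone of vectors whose entries belonging to $g$ are nonnegative. The multipliers of the remaining $g_i$ are zero and are omitted.

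**Definition 2.1.** The point $\bar x$ is *stationary for* (1) if there are $\bar y\in\Lambda$ and $\bar\nu_1,\bar\nu_2\in\mathbb R^p$ with

$$
\begin{gathered}
\nabla f(\bar x)=\sum_{i\in I}\bar y_i\nabla c_i(\bar x)+\sum_{j=1}^p(\bar\nu_{1j}-\bar\nu_{2j})\,e_{1j},\\
\bar x_{1j}\,\bar\nu_{1j}=0,\qquad (1-\bar x_{1j})\,\bar\nu_{2j}=0\qquad(1\le j\le p).
\end{gathered}\tag{2}
$$

This is system (18) of [3]. As there, the signs of $\bar\nu_1$ and $\bar\nu_2$ are unrestricted. Since $x_{1j}$ and $1-x_{1j}$ cannot vanish together, (2) is the same as strong stationarity.

**Definition 2.2** ([3, Definition 3.1]). The *reduced MPEC-CPLD* holds at $\bar x$ if the following is true for all $K\subseteq I$ and $K_1\subseteq\{1,\dots,p\}$. Whenever

$$
\sum_{i\in K}u_i\nabla c_i(\bar x)+\sum_{j\in K_1}w_je_{1j}=0
$$

for some $(u,w)\neq0$ whose entries belonging to $g$ are nonnegative, the family consisting of $\nabla c_i(x)$, $i\in K$, and $e_{1j}$, $j\in K_1$, is linearly dependent for all $x$ in a neighbourhood of $\bar x$.

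In [3] the last family is printed with the reference point in place of $x$. This is a misprint, as Example 2.1 below confirms.

Finally, let $A(x)$ be the matrix with columns $\nabla_0c_i(x)$, $i\in I$, and put

$$
r(x,y):=\nabla_1f(x)-\sum_{i\in I}y_i\nabla_1c_i(x).
$$

The first line of (2) then consists of the $x_0$-rows $A(\bar x)\bar y=\nabla_0f(\bar x)$ and the $x_1$-rows $\bar\nu_1-\bar\nu_2=r(\bar x,\bar y)$.

### 2.2 Stationarity of feasible limit points

The following statement is [3, Theorem 3.1] without the hypothesis $\rho^k\to+\infty$ and without Assumptions 3.1 of that paper.

**Theorem 2.1.** *Let $(\rho^k)$ be any real sequence and let $x^k$ be a stationary point of $P(\rho^k)$. If a limit point $\bar x$ of $(x^k)$ is feasible for (1) and satisfies the reduced MPEC-CPLD, then $\bar x$ is stationary for (1).*

*Proof.* We may assume $x^k\to\bar x$. For large $k$, every $g_i$ that is inactive at $\bar x$ is inactive at $x^k$. Neither the penalty nor the bounds involve $x_0$. The $x_0$-rows of the KKT system of $P(\rho^k)$ therefore show that

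$$
A(x^k)\,y=\nabla_0f(x^k),\qquad y\in\Lambda, \tag{3}
$$

has a solution. Let $y^k$ be a solution with the fewest nonzero entries. Along a subsequence, $(1,y^k)/\|(1,y^k)\|$ converges to a unit vector $(\tau,u)$, and

$$
A(\bar x)\,u=\tau\,\nabla_0f(\bar x),\qquad u\in\Lambda,\qquad\tau\ge0 .
$$

Suppose that $\tau=0$. Then $u\ne0$, and $\sum_iu_i\nabla c_i(\bar x)$ is a combination of the $e_{1j}$, because its $x_0$-part is zero. So Definition 2.2 applies with $K=\operatorname{supp}(u)$ and $K_1=\{1,\dots,p\}$. Fix $k$ in the subsequence so large that this family is linearly dependent at $x^k$ and $K\subseteq\operatorname{supp}(y^k)$. A nontrivial linear relation cannot involve the $e_{1j}$ alone, so its $x_0$-rows give a vector $z\in\mathbb R^I$ with

$$
A(x^k)\,z=0,\qquad \emptyset\ne\operatorname{supp}(z)\subseteq\operatorname{supp}(y^k).
$$

Among the quotients $y^k_i/z_i$, $i\in\operatorname{supp}(z)$, let $t$ have the least absolute value. Then $|tz_i|\le|y_i^k|$ for all $i$. Thus $y^k-tz$ lies in $\Lambda$, solves (3), and has fewer nonzero entries than $y^k$. This is a contradiction.

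Hence $\tau>0$, and $\bar y:=u/\tau\in\Lambda$ satisfies the $x_0$-rows of (2). With $\bar r:=r(\bar x,\bar y)$, set

$$
\bar\nu_{1j}:=(1-\bar x_{1j})\,\bar r_j,\qquad \bar\nu_{2j}:=-\bar x_{1j}\,\bar r_j . \tag{4}
$$

Then $\bar\nu_1-\bar\nu_2=\bar r$, which gives the $x_1$-rows. The second line of (2) holds because $\bar x_{1j}(1-\bar x_{1j})=0$. □

**Remark 2.1.** Apart from convergence to $\bar x$, the only property of the iterates that was used is the solvability of (3). The penalty may therefore change with $k$, and the subproblems may contain further constraints that do not involve $x_0$.

The constraint qualification cannot be dropped.

**Example 2.1.** Let $n=p=1$, $f(x)=x_0$, $g(x)=x_1-x_0^2$ and $\Psi(a,b)=ab$. This $\Psi$ satisfies all the assumptions of [3]. For $0<s<1/2$, the point $(-s,s^2)$ is stationary for $P(\rho)$ with

$$
\rho=\frac1{2s(1-2s^2)},
$$

and the multiplier of $g$ is $1/(2s)$. As $s\to0$, we have $\rho\to+\infty$ and the points tend to the feasible point $(0,0)$. This point is not stationary, since $\nabla_0f=1$ and $\nabla_0g=0$ there. In particular, Definition 2.2 must refer to nearby points: with $\bar x$ in place of $x$ it would always hold.

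## 3 The relaxation approach to MINLPs

### 3.1 The relaxed problems

As in [3, Section 2], we add a slack variable $x_2=\mathbf 1-x_1$ and now write $x=(x_0,x_1,x_2)$. The functions $f,g,h$ do not depend on $x_2$. For $\mu>0$, the relaxed problem is

$$
NLP(\mu)\qquad
\begin{array}{rl}
\min & f(x)\\
\text{s.t.} & g(x)\ge0,\quad h(x)=0,\quad x_1+x_2-\mathbf 1=0,\\
& x_1\ge0,\quad x_2\ge0,\quad \varphi(x_{1j},x_{2j})\le\mu\quad(1\le j\le p).
\end{array}
$$

We denote its multipliers, in this order, by $\lambda,\lambda_h,\eta,\nu_1,\nu_2,\xi$. In [3], $\eta$ is counted as part of $\lambda_h$.

The function $\varphi(a,b)$ is either $a+b-\sqrt{a^2+b^2}$ or $\min(a,b)$. The third choice in [3], the natural residual, equals the minimum. On the nonnegative quadrant, both functions are nonnegative and vanish exactly where $ab=0$. Both are continuously differentiable near $(0,1)$ and $(1,0)$, with

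$$
\nabla\varphi(0,1)=(1,0)^T,\qquad\nabla\varphi(1,0)=(0,1)^T. \tag{5}
$$

For the slack form of (1), stationarity consists of (2) and the equation $\bar\eta=-\bar\nu_2$, which comes from the $x_2$-rows.

The *MPEC-LICQ* at a feasible point $\bar x$ requires linear independence of the gradients of the $c_i$, of the $p$ slack equations and of the $p$ active bounds. The last $2p$ of these gradients form a basis of the $(x_1,x_2)$-space. So the MPEC-LICQ says exactly that $A(\bar x)$ has full column rank.

### 3.2 Convergence of points and multipliers

Part 2 of the next theorem is [3, Theorem 2.3]. Part 1 gives its stationarity assertion under the weaker constraint qualification.

**Theorem 3.1.** *Let $0<\mu_k\to0$. Let $x^k$ be a KKT point of $NLP(\mu_k)$ with multipliers $(\lambda^k,\lambda_h^k,\eta^k,\nu_1^k,\nu_2^k,\xi^k)$, and let $x^k\to\bar x$. Then $\bar x$ is feasible for the slack form of (1), and the following holds.*

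1. *If $\bar x$ satisfies the reduced MPEC-CPLD, then it is stationary.*

2. *If $\bar x$ satisfies the MPEC-LICQ, then it is stationary with unique multipliers $(\bar\lambda,\bar\lambda_h,\bar\eta,\bar\nu_1,\bar\nu_2)$. Moreover, $(\lambda^k,\lambda_h^k,\eta^k)\to(\bar\lambda,\bar\lambda_h,\bar\eta)$, and for $\ell=1,2$,*

$$
\bar\nu_{\ell j}=\begin{cases}\ \ \lim_{k\to\infty}\nu^k_{\ell j}, & j\notin I_\ell^\infty,\\ -\lim_{k\to\infty}\xi_j^k, & j\in I_\ell^\infty,\end{cases} \tag{6}
$$

*where $I_\ell^\infty$ is the set of all $j$ such that $\bar x_{\ell j}=0$ and $\varphi(x^k_{1j},x^k_{2j})=\mu_k$ for infinitely many $k$.*

*Proof.* Feasibility follows from continuity and $0\le\varphi(x_{1j}^k,x_{2j}^k)\le\mu_k$. Let $y^k$ now denote the entries of $(\lambda^k,\lambda_h^k)$ indexed by $I$. For large $k$ the other entries vanish, and the $x_0$-rows of the KKT system say that $y^k$ solves (3). Part 1 follows from the proof of Theorem 2.1, as noted in Remark 2.1.

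Under the MPEC-LICQ, $A_k:=A(x^k)$ has full column rank for large $k$. Hence

$$
y^k=(A_k^TA_k)^{-1}A_k^T\nabla_0f(x^k)
$$

converges to some $\bar y\in\Lambda$, which is the unique solution of $A(\bar x)y=\nabla_0f(\bar x)$. The remaining stationarity conditions have exactly one solution, given by (4) and $\bar\eta=-\bar\nu_2$. Also, $r^k:=r(x^k,y^k)\to\bar r$.

It remains to identify the limits. Fix $j$ and, for large $k$, let $(\alpha^k,\beta^k)$ be the gradient of $\varphi$ at $(x^k_{1j},x^k_{2j})$. The rows of $x_{1j}$ and $x_{2j}$ in the KKT system are equivalent to

$$
r_j^k=\nu_{1j}^k-\nu_{2j}^k-(\alpha^k-\beta^k)\,\xi_j^k,\qquad \eta_j^k=\beta^k\xi_j^k-\nu_{2j}^k. \tag{7}
$$

Suppose that $\bar x_{1j}=0$. Then $\nu_{2j}^k=0=\bar\nu_{2j}$ for large $k$, and $\alpha^k-\beta^k\to1$ by (5). Since $\varphi(0,1)=0<\mu_k$, the bound on $x_{1j}$ and the $j$-th relaxed constraint are never active together. So at most one of the nonnegative numbers $\nu_{1j}^k,\xi_j^k$ is nonzero, and for large $k$ equation (7) gives

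$$
\nu_{1j}^k=\max(r_j^k,0),\qquad \xi_j^k=\frac{\max(-r_j^k,0)}{\alpha^k-\beta^k}.
$$

Both sequences converge, and $\bar\nu_{1j}=\bar r_j=\lim\nu_{1j}^k-\lim\xi_j^k$. If $j\in I_1^\infty$, then $\nu_{1j}^k=0$ infinitely often, so the first limit is zero. Otherwise $\xi_j^k=0$ for large $k$. This proves (6) for this $j$.

If $\bar x_{2j}=0$, the same argument applies after exchanging the indices $1$ and $2$, exchanging $\alpha^k$ and $\beta^k$, and replacing $r$ by $-r$. In both cases, (5) and the second equation of (7) give $\eta_j^k\to-\bar\nu_{2j}=\bar\eta_j$. □

## 4 Summary

Penalizing or relaxing the binary constraints leaves the KKT equations of the continuous variables unchanged, and these equations alone decide whether a feasible point of (1) is stationary. Under the reduced MPEC-CPLD, their sparsest solutions provide multipliers at any feasible limit point. One short argument thus proves stationarity for both methods, with no analysis of the penalty function. Under the MPEC-LICQ, the limits of the remaining relaxation multipliers follow from two scalar equations for each binary variable.
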